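# The exact rate of convergence and the nondegenerate local limits of the difference between the empirical distribution function and its concave majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $\hat F_n$ be the least concave majorant of the empirical distribution function $F_n$ of a sample from a nonincreasing density $f$. For smooth $f$, Kulikov and Lopuhaä proved that $\hat F_n-F_n$, rescaled around a point $t>0$, converges to the analogous process for Brownian motion minus a parabola. We show that convergence with their scaling holds if and only if $f$ has a negative derivative at $t$. For every such $f$ we find the exact order of the Wasserstein distance to the limit, for a metric of locally uniform convergence. This order is never smaller than $n^{-1/3}\log n$, and we characterize the densities that attain it. For arbitrary scalings on shrinking neighbourhoods of $t$, we also determine all continuous nonconstant limit processes that are not almost surely zero at the origin, together with their domains of attraction.

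## 1 Introduction

Let $f$ be a nonincreasing right-continuous density on $(0,\infty)$ with distribution function $F$, and let $F_n$ be the empirical distribution function of a sample of size $n$ from $f$. For a function $y$ on an interval $I$, write $\mathrm{CM}_Iy$ for its least concave majorant and $D_Iy=\mathrm{CM}_Iy-y$. Put $\hat F_n=\mathrm{CM}_{[0,\infty)}F_n$ and $G_n=\hat F_n-F_n$, with $G_n=0$ on $(-\infty,0)$. Our subject is the behaviour of $G_n$ near a fixed point $t>0$.

For constants $c_1,c_2>0$ and a standard two-sided Brownian motion $W$, define
$$\zeta_{nt}(s)=c_1n^{2/3}G_n(t+c_2n^{-1/3}s),\qquad \zeta=D_{\mathbb R}Z,\qquad Z(s)=W(s)-s^2. \tag{1.1}$$
KIEFER AND WOLFOWITZ (1976) bounded the supremum of $G_n$. WANG (1994) found the limit law of $\zeta_{nt}(0)$, and DUROT AND TOCQUET (2003) treated regression. KULIKOV AND LOPUHAÄ (2006) proved that $\zeta_{nt}$ converges to $\zeta$ as a process, with
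$$c_1=\left(\frac{|f'(t)|}{2f(t)^2}\right)^{1/3},\qquad c_2=\left(\frac{4f(t)}{f'(t)^2}\right)^{1/3}. \tag{1.2}$$
They assume that $f$ has support $[0,1]$ and has there a continuous derivative bounded away from zero. LOPUHAÄ AND MUSTA (2018) extended this to a general class of models, assuming two continuous derivatives, and approximated the moments of $\zeta_{nt}(0)$ with error $o(n^{-1/6})$. To our knowledge, neither necessary conditions nor a sharp rate have been obtained for the process convergence.

We prove that $\zeta_{nt}$ converges to $\zeta$ for some $c_1,c_2$ if and only if

**(A)** $f$ is differentiable at $t$ and $f'(t)<0$.

Note that (A) implies $f(t)>0$. Under (A) alone we determine the speed of convergence. Let $K_j=[j-1,j+1]$, and for cadlag processes $\xi,\xi'$ define the Wasserstein distance
$$\rho(\xi,\xi')=\inf E\sum_{j\in\mathbb Z}2^{-|j|}\Big(1\wedge\sup_{K_j}|\xi-\xi'|\Big),$$
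where the infimum runs over all couplings. For a continuous function $g$ put
$$e_j(g)=\inf_{L\text{ affine}}\ \sup_{K_j}|g-L|,\qquad \Omega(g)=\sum_{j\in\mathbb Z}2^{-|j|}\big(1\wedge e_j(g)\big).$$
Finally, with the constants (1.2), let
$$R(h)=F(t+h)-F(t)-f(t)h-\tfrac12f'(t)h^2,\qquad R_n(s)=c_1n^{2/3}R(c_2n^{-1/3}s). \tag{1.3}$$
Theorem 5.1 states that under (A),
$$\rho(\zeta_{nt},\zeta)\asymp n^{-1/3}\log n+\Omega(R_n),$$
with constants depending on $f$ and $t$. The best order, $n^{-1/3}\log n$, occurs exactly when $R(h)=O(|h|^3\log(1/|h|))$.

If (A) fails, other scalings may work. Call a process $\xi$ *nondegenerate* if its paths are continuous and not almost surely constant, and $P\{\xi(0)>0\}>0$. Theorem 5.2 lists all nondegenerate limits of $a_nG_n(t+b_n\,\cdot)$ with $b_n\to0$, and gives necessary and sufficient conditions for each. Nonparabolic drifts are familiar from limit theorems for slopes of concave majorants; see WRIGHT (1981), ANEVSKI AND HÖSSJER (2006), CATOR (2011) and MALLICK, SARKAR AND KUCHIBHOTLA (2023). The sufficiency part of Theorem 5.2 is in the spirit of these papers.

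The main new tool is a formula that recovers a convex drift $\phi$, up to an affine function, from the law of $D(W-\phi)$. It is suggested by the excursion structure below the concave majorant of driftless Brownian motion found by GROENEBOOM (1983). Section 2 contains deterministic results; the reduction to bounded intervals follows the strategy of KULIKOV AND LOPUHAÄ (2006). Section 3 gives the Brownian approximations, Section 4 the inversion formula, and Section 5 the theorems.

Throughout, $\Rightarrow$ denotes convergence in distribution in $D(\mathbb R)$ with the topology of uniform convergence on compacta. The constant $C$ may change from line to line.

## 2 Properties of concave majorants

Write
$$\Delta_{m,w}y=y(m-w)-2y(m)+y(m+w),\qquad \|x\|=\sup_{s\in\mathbb R}\frac{|x(s)|}{1+|s|}.$$

**Lemma 2.1** *Let $x$ be upper semicontinuous on $\mathbb R$, let $\phi$ be finite and convex on an interval $I$, and put $y=x-\phi$. Suppose that $\hat y=\mathrm{CM}_Iy$ is finite, and let $[a,b]$ lie in the interior of $I$.*

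1. *$D_I(y+L)=D_Iy$ for affine $L$, and $\sup_I|D_I(y+z)-D_Iy|\le2\sup_I|z|$.*
2. *If $H$ is concave on $[a,b]$, $H\ge y$ there, and $H\ge\hat y$ at $a$ and $b$, then $H\ge\hat y$ on $[a,b]$.*
3. *$\sup_{[a,b]}D_Iy\le\max\{D_Iy(a),D_Iy(b)\}+\sup_{u,v\in[a,b]}|x(u)-x(v)|$.*
4. *If $[a,b]=[m-w,m+w]$ and $\Delta_{m,w}\phi\ge2(w+2|m|+2)\|x\|$, then $D_Iy$ has a zero in $[a,b]$.*
5. *Let $T\ge\max\{1,14\|x\|\}$, with $[-3T,3T]$ in the interior of $I$. If $\Delta_{\pm2T,T}\phi\ge T^2$, then $D_Iy=D_{[-3T,3T]}y$ on $[-T,T]$.*
6. *If $x$ is continuous and $D_Iy>0$ on $[a,b]$, then $\hat y$ is affine on $[a,b]$, and $\mathrm{CM}_I(y-\tau)=\hat y$ for every bounded $\tau\ge0$ that vanishes outside $[a,b]$.*

**Proof:** Property 1 is immediate from the definition. For property 2, the function equal to $\min(H,\hat y)$ on $[a,b]$ and to $\hat y$ elsewhere is a concave majorant of $y$, so it equals $\hat y$. Property 3 follows by taking $H=-\phi+\sup_{[a,b]}x+\max\{D_Iy(a),D_Iy(b)\}$.

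For property 4, put $v=(\phi(b)-\phi(a))/(2w)$. If $u\in I$ and $|u-m|\ge w$, convexity gives
$$\phi(u)-\phi(m)-v(u-m)\ge\frac{\Delta_{m,w}\phi}{2w}|u-m|\ge(2+2|m|+|u-m|)\|x\|\ge x(u)-x(m).$$
Hence $y(u)+vu$ attains its supremum over $I$ at a point of $[a,b]$, and there $\hat y=y$.

In property 5 we have $2(5T+2)\|x\|\le T^2$, so $D_Iy$ has zeros in $[-3T,-T]$ and in $[T,3T]$. Apply property 2 between them, with $H=\mathrm{CM}_{[-3T,3T]}y\le\hat y$.

For property 6, let $H$ be finite and concave on $I$, with $H\ge y$ outside $[a,b]$. Since $\hat y-y$ is bounded away from zero on $[a,b]$, the function $(1-\epsilon)\hat y+\epsilon H$ majorizes $y$ for small $\epsilon>0$. Therefore $H\ge\hat y$. Apply this to $H=\mathrm{CM}_I(y-\tau)$, and to $H=\min(\hat y,L)$, where $L$ is affine and agrees with $\hat y$ at $a$ and $b$. ■

Let $\mathcal C$ be the class of convex functions $\phi:\mathbb R\to[0,\infty]$ that vanish at zero, are finite near zero, and are not identically zero. Let $J_\phi=(-l,r)$ be the interior of $\{\phi<\infty\}$. We write $\phi_n\to\phi$ if $\phi_n(s)\to\phi(s)$ for all $s\ne-l,r$.

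**Lemma 2.2** *Let $\phi_n\ge0$ be finite convex functions with $\phi_n(0)=0$, defined on intervals $I_n$ that eventually contain every compact set. Suppose that $\phi_n\to\phi\in\mathcal C$, and put $J=J_\phi$. Let $x_n$ be upper semicontinuous and $\|x_n-x\|\to0$, where $x$ is continuous and $x(s)=o(|s|)$ as $|s|\to\infty$.*

*(i) $D_J(x-\phi)$ is finite, and $D_{I_n}(x_n-\phi_n)\to D_J(x-\phi)$ locally uniformly on $J$.*

*(ii) Suppose also that $\phi=0$ on $J$, and that $\phi_n(s)/\phi_n(s')\to0$ whenever $r<s<s'$ or $s'<s<-l$. Then $D_Jx$, extended by zero outside $J$, is continuous, and the convergence is locally uniform on $\mathbb R$.*

**Proof:** (i) Put $y=x-\phi$ and $y^*(v)=\sup_{u\in J}(y(u)+vu)$, and define $y_n,y_n^*$ likewise on $I_n$. Let $v_\pm=\lim_{u\to\pm\infty}\phi(u)/u$. Then $v_-<v_+$, and the convex function $y^*$ is finite on $(v_-,v_+)$ and infinite outside $[v_-,v_+]$. Consequently
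$$\mathrm{CM}_Jy(s)=\inf_{v_-<v<v_+}\{y^*(v)-vs\}<\infty,\qquad s\in J. \tag{2.1}$$

Fix $v\in(v_-,v_+)$. By convexity there is an $\epsilon>0$ such that, for $d$ large and then $n$ large, $\phi_n(u)-vu\ge2\epsilon|u|$ and $x_n(u)\le\epsilon|u|$ whenever $|u|\ge d$. For such $u$ we get $y_n(u)+vu\le-\epsilon d\le y^*(v)$.

Next, if $u_n\to u\in[-d,d]$, then $\limsup(y_n(u_n)+vu_n)\le y^*(v)$. For $u\in J$ this holds because $\phi_n\to\phi$ locally uniformly on $J$. For $u\notin\bar J$ we have $\phi_n(u_n)\to\infty$. For $u=r$, monotonicity gives $\liminf\phi_n(u_n)\ge\phi(r-)$, and $u=-l$ is symmetric.

Thus $\limsup y_n^*(v)\le y^*(v)$, and (2.1) gives $\limsup\mathrm{CM}_{I_n}y_n(s)\le\mathrm{CM}_Jy(s)$. The matching lower bound holds because $\mathrm{CM}_Jy(s)$ is a supremum over chords of $y$, each of which is a limit of chords of $y_n$. Pointwise convergence of concave functions on $J$ is locally uniform.

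(ii) We treat the right side, assuming $r<\infty$. For every $\eta>0$ there is an $A$ such that $x(u)\le x(r)+\eta+A(r-u)$ for all $u\le r$. Hence $D_Jx(s)\to0$ as $s\uparrow r$.

For $m>r$ and $w>0$ we have $\Delta_{m,w}\phi_n\ge\phi_n(m+w)-2\phi_n(m)\to\infty$. By property 4, every open subinterval of $(r,\infty)$ eventually contains a zero of $D_{I_n}y_n$. Fix $k>r$ and a small $\epsilon>0$. For large $n$, the interval $[r-\epsilon,k]$ is covered by intervals of length at most $2\epsilon$ whose endpoints are such zeros or the point $r-\epsilon$. Property 3 and part (i) give
$$\limsup_n\sup_{[r-\epsilon,k]}D_{I_n}y_n\le D_Jx(r-\epsilon)+\sup\{|x(u)-x(v)|:u,v\in[0,k+1],\ |u-v|\le2\epsilon\}.$$
Letting $\epsilon\downarrow0$ completes the proof. ■

For $\phi\in\mathcal C$ define $\zeta_\phi=D_{J_\phi}(W-\phi)$ on $J_\phi$, and $\zeta_\phi=0$ elsewhere. The choice $\phi(s)=s^2$ gives $\zeta$.

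## 3 Brownian approximation

In this section we assume $p=f(t)>0$. The function
$$\Phi(h)=F(t)+ph-F(t+h),\qquad h\ge-t,$$
is convex and nonnegative. Let $b_n\to0$ and $nb_n\to\infty$. Put $\kappa_n=(n/(pb_n))^{1/2}$, $I_n=[-t/b_n,\infty)$, and
$$\phi_n(s)=\kappa_n\Phi(b_ns),\qquad V_n(s)=\kappa_n\{(F_n-F)(t+b_ns)-(F_n-F)(t)\}. \tag{3.1}$$
The paths of $V_n$ are upper semicontinuous on $\mathbb R$. By property 1 of Lemma 2.1,
$$\xi_n(s):=\kappa_nG_n(t+b_ns)=[D_{I_n}(V_n-\phi_n)](s),\qquad s\in I_n. \tag{3.2}$$

**Lemma 3.1** *We have $\limsup E\|V_n\|^4<\infty$. If $f$ is continuous at $t$, then $V_n$ converges in distribution to $W$ with respect to $\|\cdot\|$.*

**Proof:** By concavity, $|F(t+h)-F(t)|\le|h|F(t)/t$ for all $h$. For $d\ge1$, the number $\nu$ of observations within distance $db_n$ of $t$ is therefore binomial with mean at most $Cnb_nd$. Symmetrization and the maximal inequality for simple random walk give, when $nb_n\ge1$,
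$$E\sup_{|s|\le d}V_n(s)^4\le C(nb_n)^{-2}E\nu^2\le Cd^2.$$
Summing over dyadic blocks yields $E\sup_{|s|\ge d}(V_n(s)/s)^4\le Cd^{-2}$. This proves the first claim and reduces the second to convergence on compacta. The latter is the invariance principle for the local empirical process, valid when $b_n\to0$, $nb_n\to\infty$, and the density is positive and continuous at $t$ (VAN DER VAART (1998), Theorem 19.28 and Example 19.29). ■

**Lemma 3.2** *Suppose that $f$ is continuous at $t$ and that $\phi_n\to\phi\in\mathcal C$, possibly along a subsequence. Along that subsequence, $\xi_n$ converges in distribution to $\zeta_\phi$, uniformly on compact subsets of $J_\phi$. If $J_\phi=\mathbb R$, or if the conditions of Lemma 2.2(ii) hold, then $\xi_n\Rightarrow\zeta_\phi$.*

**Proof:** Almost surely $W(s)=o(|s|)$. Combine (3.2) and Lemmas 2.2 and 3.1 with the extended continuous mapping theorem (VAN DER VAART AND WELLNER (1996), Theorem 1.11.1). ■

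For the rest of this section assume (A), and take $b_n=c_2n^{-1/3}$ with the constants (1.2). Then
$$\kappa_n=c_1n^{2/3},\qquad \kappa_nb_n^2=2/|f'(t)|,\qquad \xi_n=\zeta_{nt},\qquad \phi_n(s)=s^2-R_n(s). \tag{3.3}$$
Since $R(h)=o(h^2)$, Lemma 3.2 gives $\zeta_{nt}\Rightarrow\zeta$. The next lemma replaces the noise by Brownian motion while keeping the drift.

**Lemma 3.3** *Under (A) there are $\delta>0$ and finite $\tilde\phi_n\in\mathcal C$, equal to $\phi_n$ on $[-\delta/b_n,\delta/b_n]$, such that*
$$\rho(\zeta_{nt},\zeta_{\tilde\phi_n})=O(n^{-1/3}\log n).$$

**Proof:** Choose $\delta\in(0,t)$ such that $|R(h)|\le|f'(t)|h^2/36$ and $|f(t+h)-p|\le2|f'(t)h|$ for $|h|\le\delta$. Then
$$|\phi_n(s)-s^2|\le s^2/18,\qquad|s|\le\delta/b_n. \tag{3.4}$$
Let $\tilde\phi_n$ equal $\phi_n$ on this range and follow tangent lines outside it.

By KOMLÓS, MAJOR AND TUSNÁDY (1975), the sample can be coupled with a Brownian bridge $B$ so that
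$$E\sup\big|\sqrt n(F_n-F)-B\circ F\big|\le Cn^{-1/2}\log n.$$
Let $W_0$ be a two-sided Brownian motion and $\eta=\int_0^\infty\sqrt f\,dW_0$. The process $u\mapsto\int_0^u\sqrt f\,dW_0-\eta F(u)$ has the law of $B\circ F$, so on an enlarged space we may take the two to be equal. Put $W(s)=b_n^{-1/2}(W_0(t+b_ns)-W_0(t))$. For $|s|\le\delta/b_n$,
$$V_n(s)=W(s)-(pb_n)^{1/2}\eta s+M_n(s)+n^{-1/2}\eta\phi_n(s)+Q_n(s), \tag{3.5}$$
where $E\sup|Q_n|\le Cn^{-1/3}\log n$ and
$$M_n(s)=\int_0^s\Big(\sqrt{f(t+b_nu)/p}-1\Big)\,dW(u).$$
The integrand is bounded by $Cb_n|u|$, so Doob's inequality gives $E\sup_{|s|\le d}M_n(s)^2\le Cb_n^2d^3$ for $d\le\delta/b_n$. By dyadic summation,
$$M_n^*=\sup_{|s|\le\delta/b_n}\frac{|M_n(s)|}{(1+|s|)^2}\quad\text{satisfies}\quad E(M_n^*)^2\le Cb_n^2.$$

For $k\ge1$ let $T=k+14\max\{\|V_n\|,\|W\|\}$, so that $ET^4\le Ck^4$ by Lemma 3.1. On the event $\{3Tb_n\le\delta\}$, inequality (3.4) gives $\Delta_{\pm2T,T}\phi_n\ge T^2$. Thus property 5 applies to both $V_n-\phi_n$ and $W-\tilde\phi_n$. Property 1 removes the linear term in (3.5), and on this event
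$$\sup_{[-k,k]}|\zeta_{nt}-\zeta_{\tilde\phi_n}|\le2\sup|Q_n|+CT^2(M_n^*+n^{-1/2}|\eta|).$$
The complementary event has probability at most $Ck^4b_n^4$. By the Cauchy–Schwarz inequality,
$$E\Big(1\wedge\sup_{[-k,k]}|\zeta_{nt}-\zeta_{\tilde\phi_n}|\Big)\le Ck^4n^{-1/3}\log n.$$
The coupling does not depend on $k$. Take $k=|j|+1$ and sum with the weights $2^{-|j|}$. ■

An error of this order cannot be avoided, because $F_n$ is monotone whereas Brownian motion has large negative increments. HUANG, LIN, WANG AND PANG (2026, Section 6.3) use this Erdős–Rényi type argument for the empirical process itself. We adapt it to $\zeta_{nt}$.

**Lemma 3.4** *Under (A), $\liminf n^{1/3}\rho(\zeta_{nt},\zeta)/\log n\ge c_1/6$.*

**Proof:** Put $\sigma_n=\kappa_npb_n=n^{1/3}/c_1$, $u_n=\sigma_n^{-2}\log\sigma_n$ and $Y_n=V_n-\phi_n$. The function $Y_n(s)+\sigma_ns$ is nondecreasing. The concave function $\zeta_{nt}+Y_n$ is bounded in probability on $[-2,2]$, so its Lipschitz constant on $[0,1]$ is $O_p(1)$. Hence
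$$\sup_{0\le s\le1-u_n}\{\zeta_{nt}(s+u_n)-\zeta_{nt}(s)\}\le(\sigma_n+O_p(1))u_n=(1+o_p(1))\sigma_n^{-1}\log\sigma_n.$$
On the other hand, $\zeta+W$ is Lipschitz on $[0,1]$. Taking the maximum of $\lfloor1/u_n\rfloor$ independent increments of $-W$ gives
$$\sup_{0\le s\le1-u_n}\{\zeta(s+u_n)-\zeta(s)\}\ge(1+o_p(1))\sqrt{2u_n\log(1/u_n)}=(2+o_p(1))\sigma_n^{-1}\log\sigma_n.$$
Both statements involve only the marginal laws. So, uniformly over couplings,
$$\sup_{[0,1]}|\zeta_{nt}-\zeta|\ge(\tfrac12+o_p(1))\sigma_n^{-1}\log\sigma_n,$$
which gives the claim. ■

## 4 Recovering the drift

For a compact interval $K$ and $M>0$, define the bounded Lipschitz functional
$$\Psi(y)=\Big(\min\big\{1,\ \inf_Ky,\ M-\sup_Ky\big\}\Big)_+ .$$

**Lemma 4.1** *Let $\phi\in\mathcal C$ and $K\subset J_\phi$. Then $E\Psi(\zeta_\phi)>0$ for large $M$. If $[m-w,m+w]\subset K$ and $\tau(s)=(w-|s-m|)_+$, then*
$$E\Psi(\zeta_\phi)=\exp(\Delta_{m,w}\phi-w)\,E\big[\Psi(\zeta_\phi-\tau)\exp(-\Delta_{m,w}\zeta_\phi)\big]. \tag{4.1}$$
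*In particular, the law of $\zeta_\phi$ on $K$ determines $\phi$ on $K$ up to an affine function.*

**Proof:** Write $Y=W-\phi$, $J=J_\phi$ and $\Delta=\Delta_{m,w}$. Choose $[a,b]\subset J$ containing $K$ in its interior. With positive probability, $Y$ lies strictly below its chord over $[a,b]$ at all points of $K$. Then $\inf_K\zeta_\phi>0$, which proves the first claim.

The functional $\Gamma(x)=\Psi(D_J(x-\phi)-\tau)$ is unchanged when a constant is added to $x$. Since $\int\tau'\,dW=-\Delta W$ and $\int(\tau')^2=2w$, the Cameron–Martin formula gives
$$E\Gamma(W-\tau)=E\big[\Gamma(W)\exp(\Delta W-w)\big]. \tag{4.2}$$

On the left, $\Gamma(W-\tau)=\Psi(\mathrm{CM}_J(Y-\tau)-Y)$. If $\zeta_\phi>0$ on $K$, this equals $\Psi(\zeta_\phi)$ by property 6. Otherwise both quantities vanish, because $\mathrm{CM}_J(Y-\tau)-Y\le\zeta_\phi$.

On the right, $\Gamma(W)=\Psi(\zeta_\phi-\tau)$ is nonzero only if $\zeta_\phi>0$ on $K$. In that case $\mathrm{CM}_JY$ is affine on $K$, so $\Delta W=\Delta\phi-\Delta\zeta_\phi$. Thus (4.2) becomes (4.1).

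Finally, a continuous function whose second differences all vanish is affine. ■

The two functionals in (4.1) are Lipschitz, so the inversion is stable. This leads to a two-sided estimate.

**Lemma 4.2** *There is an absolute constant $C$ such that for every finite $\phi\in\mathcal C$, with $g(s)=\phi(s)-s^2$,*
$$C^{-1}\Omega(g)\le\rho(\zeta_\phi,\zeta)\le C\,\Omega(g).$$

**Proof:** For a given coupling put $\epsilon_j=E(1\wedge\sup_{K_j}|\zeta_\phi-\zeta|)$. We show that
$$1\wedge e_j(g)\le C\epsilon_j \tag{4.3}$$
for every coupling, and that
$$\epsilon_j\le C\sum_{i\in\mathbb Z}4^{-|i|}\big(1\wedge e_{i+j}(g)\big) \tag{4.4}$$
when both processes are built from the same $W$. Summation with the weights $2^{-|j|}$ then gives the lemma. It suffices to take $j=0$. Indeed, replace $W$ by $W(j+\cdot)-W(j)$, shift both drifts by $j$, and subtract from each a supporting line at zero.

For (4.3), take $K=K_0$ and fix $M$ with $E\Psi(\zeta)>0$. If $\Psi(y-\tau)\ne0$, then $0<y<M+1$ on $K_0$. Hence both functionals in (4.1) are bounded and Lipschitz for the supremum norm on $K_0$, uniformly in $m$ and $w$. By (4.1) for the parabola, their expectations at $\zeta$ are at least $e^{-1}E\Psi(\zeta)$.

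If $\epsilon_0$ is below a suitable absolute constant, we can therefore take logarithms in (4.1) for both drifts and subtract. This gives
$$|\Delta_{m,w}g|\le C\epsilon_0\quad\text{whenever }[m-w,m+w]\subset K_0.$$
Subtract from $g$ its chord over $K_0$, and let $m$ be an interior point at which the absolute value of the result is maximal. For $w=1-|m|$, this maximum is at most $|\Delta_{m,w}g|$. Hence $e_0(g)\le C\epsilon_0$. For larger $\epsilon_0$, (4.3) is trivial.

For (4.4), let $T=2+\lceil14\|W\|\rceil$, and let $e^*$ be the uniform distance on $[-3T,3T]$ from $g$ to the affine functions. Best affine approximations of $g$ on $K_i$ and $K_{i+1}$ differ by at most $e_i(g)+e_{i+1}(g)$ on $[i,i+1]$. Extrapolating and adding these differences gives
$$e^*\le CT\sum_{|i|\le3T}e_i(g).$$
If $e^*\le1$, then $\Delta_{\pm2T,T}\phi\ge2T^2-4\ge T^2$, and properties 5 and 1 give $\sup_{K_0}|\zeta_\phi-\zeta|\le2e^*$. Therefore
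$$\epsilon_0\le2E(1\wedge e^*)\le C\sum_iE\big[T1_{\{3T\ge|i|\}}\big]\big(1\wedge e_i(g)\big).$$
Since $\|W\|$ has Gaussian tails, (4.4) follows. ■

## 5 Process convergence

Both converse results rest on the following lemma. It assumes nothing about $f$ beyond monotonicity.

**Lemma 5.1** *Let $a_n,b_n>0$ with $b_n\to0$, and suppose that $U_n=a_nG_n(t+b_n\,\cdot)\Rightarrow\xi$, where $\xi$ is nondegenerate. Then $f$ is positive and continuous at $t$, $nb_n\to\infty$, and $a_n/\kappa_n\to\theta\in(0,\infty)$.*

*Moreover, every subsequence of the functions $\phi_n$ in (3.1) has a further subsequence converging to some $\phi\in\mathcal C$. All these limits have the same interval $J_\phi$. On it they differ only by linear functions, and $\xi$ has the law of $\theta\zeta_\phi$.*

**Proof:** If $f(t)=0$, then $F_n(t)=1$ and $G_n(t)=0$ almost surely. So $p=f(t)>0$. We will twice use that $\xi$ cannot be a limit of concave processes, since a nonnegative concave function on $\mathbb R$ is constant.

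*Step 1: $nb_n\to\infty$.* Suppose that $nb_n\to c<\infty$ along a subsequence. For fixed $d$, the number of observations within distance $db_n$ of $t$ is $O_p(1)$, and it is $o_p(1)$ if $c=0$. If $c>0$, then with probability bounded away from zero $U_n$ has a jump of size $a_n/n$ in $(0,1]$. Continuity of $\xi$ then forces $a_n/n\to0$. In both cases $a_n(F_n(t+b_n\,\cdot)-F_n(t))\Rightarrow0$. So $\xi$ is the limit of the concave processes $a_n(\hat F_n(t+b_n\,\cdot)-F_n(t))$, a contradiction.

*Step 2: $\phi_n$ is bounded near zero.* Since $\|V_n\|=O_p(1)$, property 4 of Lemma 2.1 shows the following:
$$\text{if }\Delta_{m,w}\phi_n\to\infty\text{ along a subsequence, then }\min_{[m-w,m+w]}\xi=0\text{ a.s.} \tag{5.1}$$
For small $w$ we have $P\{\min_{[-w,w]}\xi>0\}>0$, so $\phi_n(w)+\phi_n(-w)$ is bounded. As $\phi_n(-w)\ge\kappa_nb_nw(f(t-)-p)$ and $\kappa_nb_n\to\infty$, the density is continuous at $t$.

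*Step 3: subsequential limits.* Put $\theta_n=a_n/\kappa_n$, so that $U_n=\theta_n\xi_n$. By convexity and a diagonal argument, every subsequence has a further subsequence along which $\theta_n\to\theta\in[0,\infty]$ and $\phi_n\to\phi$, where $\phi$ is convex and finite near zero.

Suppose that $\phi\equiv0$, and put $Y_n=V_n-\phi_n$. For every $d$ and large $n$,
$$\xi_n(0)\ge\sup_{0\le u\le d}\tfrac12\big(Y_n(u)+Y_n(-u)\big).$$
Since $Y_n\Rightarrow W$ and $d$ is arbitrary, $\xi_n(0)\to\infty$ in probability. Hence $\theta=0$ and $\theta_nY_n\Rightarrow0$. Then $\xi$ is the limit of the concave processes $\theta_n\mathrm{CM}_{I_n}Y_n$, which is impossible.

Thus $\phi\in\mathcal C$, and Lemma 3.2 applies. Both $\zeta_\phi(0)$ and $\xi(0)$ are finite, and both are positive with positive probability. So $0<\theta<\infty$, and $\xi$ has the law of $\theta\zeta_\phi$ on $J_\phi$.

*Step 4: uniqueness.* By Lemma 4.1, $P\{\xi(s)>0\}>0$ for $s\in J_\phi=(-l,r)$. If $r<\infty$, then $\Delta_{r-\epsilon,2\epsilon}\phi_n\to\infty$ for all small $\epsilon>0$, so $\xi(r)=0$ almost surely by (5.1). The same holds at $-l$. Hence the law of $\xi$ determines $J_\phi$.

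Since $\zeta_\phi+W$ is locally Lipschitz on $J_\phi$, the quadratic variation of $\xi$ there is $\theta^2$ per unit length. This determines $\theta$. Lemma 4.1 and $\phi(0)=0$ then determine $\phi$ up to a linear function. ■

**Theorem 5.1** *Let $f$ be a nonincreasing density, $t>0$ and $c_1,c_2>0$. Then $\zeta_{nt}\Rightarrow\zeta$ if and only if (A) holds and $c_1,c_2$ are given by (1.2). In that case there is a constant $C$, depending on $f$ and $t$, such that for all large $n$,*
$$C^{-1}\big\{n^{-1/3}\log n+\Omega(R_n)\big\}\le\rho(\zeta_{nt},\zeta)\le C\big\{n^{-1/3}\log n+\Omega(R_n)\big\}. \tag{5.2}$$

**Proof:** Sufficiency was shown after (3.3). Conversely, suppose that $\zeta_{nt}\Rightarrow\zeta$, and apply Lemma 5.1 with $a_n=c_1n^{2/3}$ and $b_n=c_2n^{-1/3}$. Comparing quadratic variations gives $\theta=1$, that is, $c_1^2c_2f(t)=1$.

By Lemma 4.1, every subsequential limit of $\phi_n$ is $s^2$ plus a linear function. Being nonnegative, it equals $s^2$. Hence $\kappa_n\Phi(\pm b_n)\to1$. Since $b_{n+1}/b_n\to1$, monotonicity gives
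$$\Phi(h)\sim h^2/(c_1c_2^2),\qquad h\to0.$$
The right derivative $f(t)-f(t+h)$ of the convex function $\Phi$ lies between its difference quotients over $[h-\epsilon|h|,h]$ and $[h,h+\epsilon|h|]$. Letting $h\to0$ and then $\epsilon\downarrow0$ shows that $f'(t)$ exists and equals $-2/(c_1c_2^2)$. The two equations for $c_1,c_2$ give (1.2).

For (5.2), Lemma 3.3 and the triangle inequality yield
$$|\rho(\zeta_{nt},\zeta)-\rho(\zeta_{\tilde\phi_n},\zeta)|\le Cn^{-1/3}\log n.$$
By Lemma 4.2, $\rho(\zeta_{\tilde\phi_n},\zeta)\asymp\Omega(g_n)$, where $g_n(s)=\tilde\phi_n(s)-s^2$. As $g_n=-R_n$ on $[-\delta/b_n,\delta/b_n]$, we have $\Omega(g_n)=\Omega(R_n)+O(2^{-\delta/b_n})$. This proves the upper bound. It also gives
$$\Omega(R_n)\le C\{\rho(\zeta_{nt},\zeta)+n^{-1/3}\log n\},$$
so the lower bound follows from Lemma 3.4. ■

Rates of convergence are therefore equivalent to smoothness of $F$ at the single point $t$.

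**Corollary 5.1** *Assume (A) and (1.2). Let $\omega$ be positive and nondecreasing on $(0,\infty)$, with $\omega(h)/h$ nonincreasing and $h\log(1/h)=O(\omega(h))$ as $h\downarrow0$. Then*
$$\rho(\zeta_{nt},\zeta)=O(\omega(n^{-1/3}))\quad\text{if and only if}\quad R(h)=O(h^2\omega(|h|))\text{ as }h\to0.$$
*In particular:*

1. *for $0<\alpha<1$, the distance is $O(n^{-\alpha/3})$ if and only if $R(h)=O(|h|^{2+\alpha})$;*
2. *the distance has exact order $n^{-1/3}\log n$ if and only if $R(h)=O(|h|^3\log(1/|h|))$. This holds, for example, when $f'$ is Lipschitz near $t$.*

**Proof:** Note that $\omega(\lambda h)\le\max(1,\lambda)\omega(h)$. If $|R(h)|\le Ch^2\omega(|h|)$ for $|h|\le\delta$, then $e_j(R_n)\le C(1+|j|)^3\omega(n^{-1/3})$ whenever $(|j|+1)b_n\le\delta$. The other terms of $\Omega(R_n)$ add up to $O(2^{-\delta/b_n})$, and (5.2) gives the rate.

Conversely, the rate and (5.2) imply $e_0(R_n)=O(\omega(n^{-1/3}))$, since $e_0(R_n)\to0$. For small $h\ne0$, take the largest $n$ with $|h|\le b_n$. Then
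$$|R(h)-2R(h/2)|\le4e_0(R_n)/\kappa_n\le Ch^2\omega(|h|).$$
Because $2^iR(2^{-i}h)\to0$,
$$|R(h)|\le\sum_{i\ge0}2^i\big|R(2^{-i}h)-2R(2^{-i-1}h)\big|\le2Ch^2\omega(|h|).$$
For the special cases take $\omega(h)=h^\alpha$ and $\omega(h)=h\log(e+1/h)$, and use Lemma 3.4. ■

We now allow arbitrary scalings. For $0<h\le t$ put
$$\Sigma(h)=\Phi(h)+\Phi(-h)=2F(t)-F(t+h)-F(t-h).$$
Consider the following three conditions as $h\downarrow0$. Each specifies a drift $\phi\in\mathcal C$.

**(I)** $\Sigma(sh)/\Sigma(h)\to s$ for all $s>0$. Here we put $\phi(s)=|s|/2$.

**(II)** $\Phi(sh)/\Sigma(h)\to\phi(s)=qs_+^\gamma+(1-q)s_-^\gamma$ for all $s\in\mathbb R$, where $1<\gamma<\infty$ and $0\le q\le1$.

**(III)** $\Phi(sh)/\Sigma(h)\to\phi(s)$ for all $s\ne-l,r$, where $\phi=0$ on $(-l,r)$, $\phi=\infty$ elsewhere, $l,r\in[1,\infty]$ and $\min(l,r)=1$.

**Theorem 5.2** *Let $f$ be a nonincreasing density and $t>0$. The following are equivalent.*

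*(a) There are $a_n,b_n>0$ with $b_n\to0$ such that $a_nG_n(t+b_n\,\cdot)$ converges in distribution to a nondegenerate process.*

*(b) $f$ is positive and continuous at $t$, $\Sigma>0$ on $(0,t]$, and one of (I), (II), (III) holds.*

*In that case, for large $n$ the equation $n\Sigma(\beta)^2=f(t)\beta$ has a unique solution $\beta_n\in(0,t]$, and*
$$G_n(t+\beta_n\,\cdot)/\Sigma(\beta_n)\Rightarrow\zeta_\phi. \tag{5.3}$$
*All sequences as in (a) satisfy $a_n\Sigma(\beta_n)\to\theta$ and $b_n/\beta_n\to\lambda$ for some $\theta,\lambda\in(0,\infty)$, and the limit in (a) has the law of $\theta\zeta_\phi(\lambda\,\cdot)$.*

**Proof:** Suppose first only that $f$ is positive and continuous at $t$ and that $\Sigma>0$. The function $S(h)=\Sigma(h)/\sqrt h$ is continuous with $S(0+)=0$, and by convexity $S(\lambda h)\ge\sqrt\lambda\,S(h)$ for $\lambda\ge1$. So $S(\beta_n)=(p/n)^{1/2}$ defines $\beta_n$ uniquely for large $n$, and
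$$\beta_n\downarrow0,\qquad1\le\frac{\beta_n}{\beta_{n+1}}\le\frac{n+1}n,\qquad\frac{\Sigma(\beta_{n+1})}{\Sigma(\beta_n)}\to1. \tag{5.4}$$
Also $n\beta_n=p(\beta_n/\Sigma(\beta_n))^2\to\infty$, by continuity of $f$ at $t$. For the choice $b_n=\beta_n$ we have $\kappa_n=1/\Sigma(\beta_n)$ and $\phi_n(s)=\Phi(s\beta_n)/\Sigma(\beta_n)$.

*(b) implies (5.3) and (a).* In case (II), Lemma 3.2 applies directly.

In case (I), every subsequence of $\phi_n$ has a further subsequence with a finite convex limit $\chi$, and $\chi(s)+\chi(-s)=|s|$. Two convex functions with a linear sum are affine, so $\chi$ is linear on each half-line. Thus $\chi-\phi$ is linear, $\zeta_\chi=\zeta_\phi$, and Lemma 3.2 gives (5.3).

In case (III), let $r<s<s'$ and choose $\lambda$ with $s/\lambda<r<s'/\lambda$. Condition (III) with $h=\lambda\beta_n$ gives $\phi_n(s)/\phi_n(s')\to0$. The left side is symmetric, so the conditions of Lemma 2.2(ii) hold, and again (5.3) follows.

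In all cases $\zeta_\phi$ is nondegenerate, by Lemma 4.1 and because its quadratic variation near zero is positive.

*(a) implies (b).* Apply Lemma 5.1, and now let $\phi$ denote any subsequential limit of $\phi_n$, with $J_\phi=(-l,r)$. For $s>0$ other than $s_0=\min(l,r)$, the sum $\psi(s)=\phi(s)+\phi(-s)$ does not depend on the subsequence. Hence $\kappa_n\Sigma(b_ns)\to\psi(s)$. Since $\psi(s)>0$ for large $s$ and $\Sigma$ is nondecreasing, $\Sigma>0$ on $(0,t]$. Moreover,
$$S(b_ns)/S(\beta_n)\to\psi(s)/\sqrt s,\qquad s\ne s_0.$$
This limit increases from $0$ to $\infty$, strictly where it is positive and finite. It therefore crosses level one at a unique $s^*\in(0,\infty)$, and $\beta_n/b_n\to s^*$.

Consequently $a_nG_n(t+\beta_n\,\cdot)$ also has a nondegenerate limit, and from now on we take $b_n=\beta_n$, redefining $\phi,\psi,s_0$ accordingly. Lemma 5.1 gives $a_n\Sigma(\beta_n)\to\theta\in(0,\infty)$. By (5.4) and monotonicity, the convergence along $\beta_n$ extends to
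$$\Sigma(sh)/\Sigma(h)\to\psi(s),\qquad h\downarrow0,\quad s\ne s_0.$$
If such ratios of a positive monotone function converge in $[0,\infty]$ on a dense set, the limit is a power of $s$, possibly with infinite exponent (FELLER (1971), Section VIII.8, Lemma 1). So $\psi(s)=s^\gamma$, where $1\le\gamma\le\infty$ by convexity. If $\gamma=1$, we have (I).

If $\gamma>1$, then $0\le\phi(s)\le\psi(|s|)=o(|s|)$ near zero. Two subsequential limits then cannot differ by a nonzero linear function, so $\phi_n\to\phi$ along the whole sequence. Using (5.4) again,
$$\Phi(sh)/\Sigma(h)\to\phi(s),\qquad h\downarrow0,\quad s\ne-l,r.$$
For $\gamma<\infty$, inserting the factor $\Sigma(sh)$ gives $\phi(\pm s)=\phi(\pm1)s^\gamma$ for $s>0$, with $\phi(1)+\phi(-1)=1$. This is (II).

For $\gamma=\infty$ we have $\min(l,r)=1$. Given $s\in J_\phi$, choose $\lambda>1$ with $\lambda s\in J_\phi$. Then
$$\frac{\Phi(sh)}{\Sigma(h)}=\frac{\Phi(\lambda s\cdot h/\lambda)}{\Sigma(h/\lambda)}\cdot\frac{\Sigma(h/\lambda)}{\Sigma(h)}\to\phi(\lambda s)\cdot0=0,$$
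which is (III). The form of the limit in (a) now follows from (5.3). ■

All three types occur. Suppose that $f(t\pm h)=f(t)\mp H(h)$ for small $h>0$, so that $\Sigma(h)=2\int_0^hH$.

- $H(h)=1/\log(1/h)$ gives type (I), with $\beta_n\sim f(t)(\log n)^2/(4n)$.
- $H(h)=h^\alpha$ with $\alpha>0$ gives type (II), with $\gamma=1+\alpha$ and $q=1/2$.
- $H(h)=e^{-1/h}$ gives type (III), with $\beta_n\sim2/\log n$. The limit is $D_{(-1,1)}W$, extended by zero.

In contrast, $H(h)=h(2+\sin\log h)$ satisfies none of the three conditions. For this density no local scaling produces a nondegenerate limit, although $-f'$ stays between two positive constants on a punctured neighbourhood of $t$.
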